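# The Limits of Constant Heuristics in Coarse-to-Fine Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Girshick's heuristic coarse-to-fine detector, which evaluates the $n$ parts of a star model in best-first order and applies non-maximal suppression as it goes. Its heuristic, one constant per part, is chosen to be admissible on the training examples. We ask what can be gained by requiring only that the detections come out right. We fix the part order, use integer scores, and measure work as the fraction of (root location, part) pairs evaluated.

The gain can be a factor of $\Omega(n)$, and we determine how many training images are needed to realize it. The goal is to err on at most an $\epsilon$ fraction of images while doing at most $\gamma$ more work than the fastest error-free thresholds and heuristic, with confidence $1-\delta$. Let $n\ge6$, $\delta\le1/4$, $\gamma$ be small, and $\epsilon\le\gamma^2$. If detections must be listed in score order, the answer is $\Theta((n\ln\frac1\gamma+\ln\frac1\delta)/\epsilon)$, however large the images are. If any order is accepted, it is $\Theta((n\ln N+\ln\frac1\delta)/\epsilon)$ for images with up to $N\ge1/\epsilon$ root locations and an arbitrary overlap relation. Both lower bounds hold for detectors that interleave their evaluations in any way. Finally, we show that the gain is NP-hard to find, even approximately.

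# Chapter 1: Introduction

In this paper we study how much a best-first object detector may underestimate the promise of its candidates and still return the right answer. Picture several nearly coincident windows on one object. Their parts see almost the same image data, so the window that leads after the root filter may well lead at the end. An admissible heuristic cannot use this fact. It must allow each trailing window the largest improvement that any object might enjoy, and so it keeps all of them alive.

Girshick [12] introduced the algorithm HCTFDetect, which combines pruning thresholds, best-first search and non-maximal suppression (NMS). He sets the heuristic $h_j$ to the largest score that any positive example gains after its $j$-th part. He proves that $\frac n\epsilon\ln\frac n\delta$ examples make this choice *probably approximately admissible*.

Positive examples alone cannot justify going lower. If a heuristic is inadmissible for one of them, it fails on an image that adds an overlapping rival with very high partial scores and a slightly lower total. But training images also tell us which rivals actually occur. We determine how far this information can take us, in four steps.

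1. We describe what HCTFDetect computes under an arbitrary constant heuristic. Approximate admissibility can cost a factor of $\Omega(n)$ in work. The heuristics that give the right ranked output form a tropically convex set (Chapter 2).
2. We use this convexity to learn a nearly fastest heuristic from a sample whose size does not depend on the size of the images (Chapter 3).
3. We prove a matching lower bound for error rates $\epsilon\le\gamma^2$, where $\gamma$ is the tolerance on work. The same construction shows that image size does matter for unranked output and general overlap relations (Chapter 4).
4. We show that it is NP-hard to tell training sets on which some correct heuristic saves 99% of the work from those on which none saves more than 1% (Chapter 5).

## 1.1 The Model

Fix a model with $n$ parts in a given order, root first, and an integer detection threshold $T$. For our purposes an *image* is a finite set $V$ of *hypotheses* (root locations), a symmetric *overlap* relation on $V$, and a table of partial scores. The partial score $S_j(v)$ is the total contribution of the first $j$ parts at $v$. Any table can arise from a star model with rigid springs and one feature channel per part.

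Scores and heuristics are fixed-point numbers, scaled to be integers of any size. Ties are broken by a fixed order on $V$. We write $(x,v)\succ(y,u)$ if $x>y$, or if $x=y$ and $v$ comes before $u$.

Given a score for each hypothesis, *greedy NMS* repeatedly takes the best remaining hypothesis. It stops if that score is below $T$. Otherwise it reports the hypothesis and deletes it, together with everything that overlaps it. The *true detections* are those reported for the scores $S_n$.

HCTFDetect takes thresholds $t\in(\mathbb Z\cup\{\pm\infty\})^n$ and a heuristic from
$$\mathcal H=\{h\in\mathbb Z^n:h_n=0\}.$$
A hypothesis with $j$ evaluated parts has priority
$$p_j(v)=\begin{cases}S_j(v)+h_j&\text{if }S_j(v)\ge t_j,\\-\infty&\text{otherwise.}\end{cases}$$
The algorithm evaluates every root and puts all hypotheses in a queue. While the top hypothesis has priority at least $T$, the algorithm evaluates its next part. If it is already complete, the algorithm instead reports it and deletes it, together with everything that overlaps it.

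The pair $(t,h)$ is *admissible* for $u$ if $p_j(u)\ge S_n(u)$ for all $j$.

Our sample lower bounds allow more general algorithms. A *detector* is any procedure, possibly randomized, that evaluates the parts of each hypothesis in the given order and reports only complete hypotheses. It may move between hypotheses and abandon them by any rule.

## 1.2 From Admissibility to Exactness

There are two natural standards for the output. In the *ranked* problem, a detector is *exact* on an image if it reports the true detections in their true order, as it would with admissible parameters. In the *unranked* problem, only the reported set has to be right.

Let $\mathcal D$ be an unknown distribution over images. We write $\mathrm{err}$ for the probability that a detector is not exact. We write $\mathrm{work}$ for the expected fraction of the $n|V|$ (hypothesis, part) pairs that it evaluates. Our benchmark is
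$$w^*=\inf\{\mathrm{work}(t,h):\mathrm{err}(t,h)=0\}.$$
We consider distributions for which some error-free pair exists, as is always the case when scores are bounded.

A learner receives $m$ fully scored images drawn I.I.D. from $\mathcal D$. For every such $\mathcal D$, with probability at least $1-\delta$, it must output a detector with
$$\mathrm{err}\le\epsilon\qquad\text{and}\qquad\mathrm{work}\le w^*+\gamma.\tag{1.1}$$

**Theorem 1** (Sample size). *There is a constant $\gamma_0>0$ such that the following holds for $n\ge6$, $\delta\le\frac14$, $\gamma\le\gamma_0$ and $\epsilon\le\gamma^2$.*

*(a) For the ranked problem, the smallest sufficient $m$ is*
$$\Theta\!\left(\frac{n\ln(1/\gamma)+\ln(1/\delta)}{\epsilon}\right).$$
*The upper bound holds for images of any size, and the lower bound holds for images with two hypotheses.*

*(b) For the unranked problem on images with at most $N$ hypotheses, where $N\ge1/\epsilon$, the smallest sufficient $m$ is*
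$$\Theta\!\left(\frac{n\ln N+\ln(1/\delta)}{\epsilon}\right).$$

*The upper bounds are attained by learners that output a pair $(t,h)$. The lower bounds apply to learners that output any detector.*

The unranked problem can be harder because a weaker standard also admits a faster benchmark.

To compare (a) with [12], take $n$ large, $\gamma=1/n$ and $\epsilon\le1/n^2$. Then $O(\frac n\epsilon\ln\frac n\delta)$ images bring us within one part evaluation per hypothesis, on average, of every error-free pair, admissible or not. Note that we count whole images, both in the sample and in the error, whereas [12] counts positive examples.

# Chapter 2: Best-First Search without Admissibility

In this chapter we describe the behavior of HCTFDetect for arbitrary parameters. The description gives us both an example and the geometry needed for learning.

## 2.1 What the Search Computes

Define the *bottleneck* of $v$ after $j$ parts as $b_j(v)=\min_{i\le j}p_i(v)$. The next lemma adapts a classical observation about best-first search [6] to NMS.

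**Lemma 2.** *HCTFDetect reports the greedy NMS list for the scores $b_n$. For $1\le j<n$, it evaluates part $j+1$ of $v$ if and only if $b_j(v)\ge T$ and $(b_j(v),v)\succ(b_n(u),u)$ for every reported $u\ne v$ that overlaps $v$.*

*Proof.* We first show that using $b$ in place of $p$ as the priority does not change the run. Our inductive invariant is that every queued hypothesis has $p=b$, except possibly the one just extended. This holds initially.

Suppose the hypothesis just extended has $p_j>b_j$. Then $b_j=b_{j-1}\ge T$, so it is still on top under $b$, and hence also under $p$. Both runs select it again. Otherwise $p=b$ throughout the queue, and both runs take the same step. In either case the invariant is preserved.

Under $b$, priorities never increase. The run therefore visits the pairs $(v,j)$ with $b_j(v)\ge T$ in decreasing order of $(b_j(v),v)$, taking smaller $j$ first among equal keys and skipping deleted hypotheses. A visit with $j<n$ evaluates part $j+1$, and a visit with $j=n$ reports $v$. Both claims follow. ∎

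## 2.2 The Cost of Admissibility

We can now make the example of the coincident windows precise. Since the work of HCTFDetect lies in $[1/n,1]$, the gap below has the largest possible order.

**Theorem 3** (Cost of admissibility). *For all $n\ge2$ and $\epsilon>0$ there is a distribution with the following properties. The heuristic $h=0$, with no thresholds, is error-free and has work at most $2/n$. Every pair that is admissible for the true detection with probability at least $1-\epsilon$ has work at least $1-2\epsilon$.*

*Proof.* Let $X_1,\dots,X_n$ be independent and uniform on $[L]=\{1,\dots,L\}$, where $L\ge3n/\epsilon$, and let $T=0$. The image has $n$ mutually overlapping hypotheses. One of them has $S_j(u)=X_1+\dots+X_j$, and the others have $S_j(v)=S_j(u)-1$.

With $h=0$ we have $b_n(u)=X_1>b_1(v)$. By Lemma 2 the search reports $u$ after $2n-1$ evaluations.

Now fix any pair $(t,h)$. A nonempty sum of the $X_i$ takes any given value with probability at most $1/L$. So except with probability $3n/L\le\epsilon$, every $j<n$ has $S_j(u)\ne t_j$ and $S_j(u)+h_j-S_n(u)\notin\{0,1\}$. If the pair is also admissible for $u$, then every hypothesis has $b_{n-1}>S_n(u)$. Since $S_n(u)\ge T$ and no value of $b_n$ exceeds $S_n(u)$, Lemma 2 shows that every part is evaluated. ∎

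Reordering the non-root parts leaves this distribution unchanged, so a better part order would not help.

## 2.3 The Set of Exact Heuristics

A *comparison* is a set of the form
$$\Big\{h\in\mathcal H:\ \min_j(\alpha_j+h_j)<\min_j(\alpha'_j+h_j)\Big\},\qquad\alpha,\alpha'\in(\mathbb Z\cup\{+\infty\})^n.\tag{2.1}$$
Both $\emptyset$ and $\mathcal H$ are comparisons. For fixed $t$, each of the statements
$$b_j(v)<T,\qquad b_j(v)\ge T,\qquad (b_j(v),v)\prec(b_n(u),u)$$
defines a comparison. Indeed, $T=T+h_n$, and a weak inequality between integers becomes strict after a shift by one. A statement that involves a bottleneck of $-\infty$ does not depend on $h$.

Call $C\subseteq\mathcal H$ *convex* if $h,g\in C$ implies $\min(h,g+a)\in C$ for every integer $a\ge0$, where both operations act on each coordinate. This is tropical convexity [7] over the integers. Intersections of convex sets are convex. Comparisons are convex, because both sides of (2.1) commute with minima and with adding a constant.

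Let $u_1,\dots,u_k$ be the true detections of an image $I$, in order. For any other hypothesis $v$, let $u(v)$ be the first of them that overlaps $v$, if there is one. Define the comparison
$$H(I,v,j)=\begin{cases}\{h:(b_j(v),v)\prec(b_n(u(v)),u(v))\}&\text{if }u(v)\text{ exists},\\\{h:b_j(v)<T\}&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Fix $t$ and $I$. In the ranked problem, the set of $h$ for which $(t,h)$ is exact on $I$ is convex. For such $h$, any $v\notin\{u_1,\dots,u_k\}$ and $1\le j<n$, part $j+1$ of $v$ is skipped if and only if $h\in H(I,v,j)$.*

*Proof.* We claim that exactness is equivalent to two conditions.

1. The keys $(b_n(u_i),u_i)$ decrease with $i$, and every $b_n(u_i)\ge T$.
2. For every other $v$, we have $h\in H(I,v,n)$.

By Lemma 2, these conditions are necessary: $v$ is still present when $u(v)$ is selected, and if $u(v)$ does not exist then $v$ is never deleted.

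Conversely, assume both conditions and suppose $u_1,\dots,u_{i-1}$ have been reported. Each remaining hypothesis is some $u_l$ with $l\ge i$, or ranks below such a $u_l$, or is below $T$. So $u_i$ is reported next, and nothing is reported after $u_k$.

The exact set is thus an intersection of comparisons. The last assertion follows from Lemma 2 and condition 1. ∎

The next lemma is the tropical Helly theorem [11]. We include a proof because we need it over the integers.

**Lemma 5.** *If finitely many convex subsets of $\mathcal H$ have empty intersection, then so do some $n$ or fewer of them.*

*Proof.* Let $C_1,\dots,C_r$ be a minimal subfamily with empty intersection, and suppose $r>n$. Choose $g^i\in\bigcap_{l\ne i}C_l$. The $r$ vectors $(z^{g^i_1},\dots,z^{g^i_n})$ are linearly dependent over the field $\mathbb R(z)$. So there are real polynomials $\lambda_i$, not all zero, with $\sum_i\lambda_i(z)z^{g^i_j}=0$ for every $j$.

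Discard the indices with $\lambda_i=0$. Let $a_i$ be the degree of the lowest term of $\lambda_i$, and divide by a power of $z$ so that $\min_ia_i=0$. Split the indices into $\Lambda_+$ and $\Lambda_-$ by the sign of that lowest term.

In each coordinate the lowest power of $z$ must cancel. Hence
$$\min_{i\in\Lambda_+}(g^i+a_i)=\min_{i\in\Lambda_-}(g^i+a_i).$$
Call this vector $g$. The last coordinate shows that each side has an index with $a_i=0$. Every $C_l$ contains all the points $g^i$ from at least one side, so by convexity it contains $g$. This is a contradiction. ∎

**Lemma 6.** *Identify each $h$ with the set of comparisons that contain it. This family has VC dimension at most $n$.*

*Proof.* Let $z=(2n)^{-2}$ and $z^{+\infty}=0$. A sum of $n$ powers of $z$ with smallest exponent $a$ lies between $z^a$ and $\frac12z^{a-1/2}$. So (2.1) holds exactly when
$$\sum_j\big(z^{\alpha_j+1/2}-z^{\alpha'_j}\big)z^{h_j}>0.$$
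Thus $h$ acts as a homogeneous halfspace in $\mathbb R^n$, and such halfspaces have VC dimension $n$. ∎

## 2.4 Related Work

The closest results are Girshick's [12] and their version for thresholds by Felzenszwalb, Girshick and McAllester [9]. They bound the probability of inadmissibility, and do not compare the resulting speed with the best possible. Futuhi and Sturtevant [10] also study the sample size for learning admissible heuristics. Chrestien et al. [5] argue that a planning heuristic should be trained to rank states rather than to estimate costs. We share this point of view.

Sakaue and Oki [13] bound the pseudo-dimension of A* with one heuristic value for each of $n$ vertices between $\Omega(n)$ and $O(n^2\log n)$. Their setting covers general performance measures, and their bounds grow with the search graph. In our setting, $n$ parameters control a search graph of unbounded size. Counting the behaviors of the algorithm, as they do, leads to a factor of $\ln N$. Theorem 1 shows that this factor can be removed for ranked output and cannot be removed for unranked output.

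We borrow the block argument of Lemma 7 from Bousquet et al. [4]. Our lower bound builds on the coupon-collector arguments used against proper learners in [2, 4]. Here the demand for speed plays the role of properness. Wang, Gupta and You [14] discuss the hardness of choosing the *order* of a cascade, whereas our hardness result holds for a fixed order.

# Chapter 3: Determining a Nearly Fastest Heuristic

In this chapter we prove the upper bounds of Theorem 1, assuming $\gamma\le1/4$. The learner draws three independent samples. The first sets the thresholds, the second estimates work, and the third enforces exactness.

We use three standard facts about a family of sets with VC dimension at most $d$ [1, 3].

- **(F1)** The family induces at most $(er/d)^d$ patterns on $r\ge d$ points.
- **(F2)** With probability $1-\delta$, a sample of size $O((d+\ln\frac1\delta)/\gamma^2)$ estimates the probabilities of all its members to within $\gamma$.
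- **(F3)** Suppose it induces at most $\Pi$ patterns on any $2m$ points, and $m\ge8/\epsilon$. The chance that some member of probability above $\epsilon$ misses all of $m$ samples is at most $2\Pi\,2^{-\epsilon m/2}$.

## 3.1 Least Solutions Generalize

Let $C$ be a partially ordered set, and let each image $I$ determine a constraint set $F(I)$. For a finite collection $J$ of images, write $F(J)=C\cap\bigcap_{I\in J}F(I)$.

**Lemma 7.** *Suppose every nonempty $F(J)$ has a least element $g(J)$, and $g(J)=g(J')$ for some $J'\subseteq J$ with $|J'|\le n$. Let $J$ be an I.I.D. sample whose size $m$ is a multiple of $2n$. The probability that $g(J)$ exists and $P_I(g(J)\notin F(I))>\epsilon$ is at most $4^ne^{-\epsilon m/2}$.*

*Proof.* Split the sample into $2n$ equal blocks. Some union $J''$ of $n$ blocks contains $J'$. Then $g(J')\le g(J'')\le g(J)$, so $g(J'')=g(J)$, and this element satisfies the other $m/2$ images.

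For a fixed choice of blocks, those images are independent of $g(J'')$. An element with violation probability above $\epsilon$ satisfies all of them with probability at most $e^{-\epsilon m/2}$. There are at most $4^n$ choices of blocks. ∎

**Lemma 8.** *The hypothesis of Lemma 7 holds, with the coordinatewise order, if $C\subseteq\mathcal H$ is convex and bounded below and every $F(I)$ is convex.*

*Proof.* For each coordinate, choose a point of $F(J)$ that minimizes it. The minimum $g$ of these points is the least element of $F(J)$.

The set $G=\{h\in\mathcal H:h\le g,\ h\ne g\}$ is convex and disjoint from $F(J)$. Apply Lemma 5 to $G$, $C$ and the sets $F(I)$. It gives $J'\subseteq J$ with $|J'|\le n$ and $F(J')\cap G=\emptyset$. Since $g(J')\le g$, we conclude that $g(J')=g$. ∎

## 3.2 Determining Thresholds

For thresholds we keep Girshick's rule. Let $\hat t_j$ be the minimum of $S_j(u)$ over all true detections in the first sample. Call an image *safe* if all of its true detections pass $\hat t$.

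The vector $\hat t$ is the greatest one that makes the sample safe, and it is determined by at most $n$ images. So Lemma 7 applies, with the order reversed. With $O((n+\ln\frac1\delta)/\epsilon)$ images, we have $P(\text{unsafe})\le\epsilon/2$ with probability $1-\delta/3$. We condition on this event.

If the first sample contains no true detection, then $\hat t=+\infty$. The pair $(\hat t,0)$ is then exact on safe images and evaluates only roots, so we are done. Assume from now on that $\hat t$ is finite.

Fix an error-free pair $(t^*,h^*)$ with work at most $w^*+\gamma/4$. Almost surely it reports every true detection in the first sample. Therefore
$$t^*\le\hat t\qquad\text{and}\qquad h^*\ge T-\hat t.\tag{3.1}$$

On almost every safe image, replacing $t^*$ by $\hat t$ leaves the bottlenecks of the reported hypotheses unchanged and can only lower the others. By Lemma 2 the output stays the same and the work does not increase. In both the ranked and the unranked problem, $(\hat t,h^*)$ is thus exact on almost every safe image, and
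$$\mathrm{err}(\hat t,h^*)\le\epsilon/2,\qquad\mathrm{work}(\hat t,h^*)\le w^*+\gamma/4+\epsilon/2.\tag{3.2}$$
We use the thresholds $\hat t$ for the rest of the chapter.

## 3.3 Ranked Output

Lemma 7 covers least elements, but the least exact heuristic need not be the fastest. We therefore cover the candidates by a limited number of convex sets, each with a guaranteed empirical saving, and take a least element within the best one.

A *probe* is a triple $(I,v,j)$, where $I\sim\mathcal D$, the hypothesis $v$ is uniform in $I$, and $j$ is uniform in $\{0,\dots,n-1\}$. Set $H(I,v,j)=\emptyset$ if $j=0$ or $v$ is a true detection. Let $s(h)$ be the probability that $h\in H(I,v,j)$. By Lemma 4,
$$|1-\mathrm{work}(\hat t,h)-s(h)|\le\mathrm{err}(\hat t,h).\tag{3.3}$$

The learner proceeds as follows.

1. Draw $q=\Theta((n+\ln\frac1\delta)/\gamma^2)$ probes, with comparisons $H_1,\dots,H_q$. Call $\sigma(h)=\{i:h\in H_i\}$ the *pattern* of $h$.
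2. For each pattern $\sigma$ that occurs, form the convex set $C_\sigma=\{h\ge T-\hat t\}\cap\bigcap_{i\in\sigma}H_i$.
3. Draw a third sample of $m$ images. Choose a largest $\sigma$ for which some $h\in C_\sigma$ is exact on all of its safe images.
4. Output $\hat t$ and the least such $h$ in $C_\sigma$, which we call $\hat h$.

*Proof of the upper bound in Theorem 1(a).* By (3.1), the pattern $\sigma(h^*)$ is almost surely eligible in step 3. So $\hat h$ exists and $|\sigma(\hat h)|\ge|\sigma(h^*)|$.

We first bound the error. Let $F(I)$ be the set of exact heuristics if $I$ is safe, and all of $\mathcal H$ otherwise. By Lemmas 4 and 8, Lemma 7 applies to each $C_\sigma$. These sets do not depend on the third sample, and by Lemma 6 and (F1) there are at most $(eq/n)^n$ of them. Let $m$ be the smallest multiple of $2n$ with
$$m\ge\frac4\epsilon\left(n\ln\frac{4eq}{n}+\ln\frac3\delta\right).$$
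By the union bound, $P(\hat h\notin F(I))\le\epsilon/2$ with probability $1-\delta/3$. Adding the unsafe images gives $\mathrm{err}(\hat t,\hat h)\le\epsilon$.

Next we bound the work. By Lemma 6 and (F2), with probability $1-\delta/3$, the ratio $|\sigma(h)|/q$ is within $\gamma/8$ of $s(h)$ for all $h$. Then $s(\hat h)\ge s(h^*)-\gamma/4$. Using (3.3) twice and then (3.2),
$$\mathrm{work}(\hat t,\hat h)\le\mathrm{work}(\hat t,h^*)+\frac\gamma4+\frac{3\epsilon}2\le w^*+\frac\gamma2+2\epsilon\le w^*+\gamma.$$

It remains to count the images. Since $n\ln(1+\frac1n\ln\frac1\delta)\le\ln\frac1\delta$, we have $n\ln(4eq/n)=O(n\ln\frac1\gamma+\ln\frac1\delta)$. Since $\epsilon\le\gamma^2$, we also have $q=O((n+\ln\frac1\delta)/\epsilon)$. ∎

## 3.4 Unranked Output

When order is ignored, a hypothesis may be suppressed by any one of several detections. Exactness then involves unions of comparisons, and we fall back on counting.

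*Proof of the upper bound in Theorem 1(b).* By Lemma 2, the output on an image is determined by at most $N^2$ comparisons. At most $N$ more determine whether a given part of a given hypothesis is evaluated. By Lemma 6 and (F1), these outcomes form at most $(2erN^2/n)^n$ patterns on $r\ge n$ images or probes. The associated VC dimensions are therefore $O(n\ln N)$.

By (F2), $O((n\ln N+\ln\frac1\delta)/\gamma^2)$ probes estimate $\mathrm{work}(\hat t,h)$ to within $\gamma/8$ for all $h$. By (F3), $O((n\ln\frac N\epsilon+\ln\frac1\delta)/\epsilon)$ further images ensure that every $h$ that is exact on the safe ones has $\mathrm{err}(\hat t,h)\le\epsilon$. Each statement fails with probability at most $\delta/3$.

Among these $h$, output one with the least estimated work. Since $h^*$ is a candidate, (3.2) gives (1.1). The stated sample size follows from $N\ge1/\epsilon$ and $\epsilon\le\gamma^2$. ∎

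# Chapter 4: Lower Bounds on the Sample Size

One construction gives both lower bounds. A detector can save work only by abandoning rivals. Some rivals are always safe to abandon, while the others occasionally win on their last part. A hidden heuristic tells the two kinds apart, and the learner must find it from the rare wins.

## 4.1 A Family of Distributions

Choose positive integers $\ell\le n/6$, $k$ and $K$ such that $\rho=k/K$ satisfies $32\gamma\le\rho\le\frac12$. Let $T=-2K$. Any other value of $T$ can be reached by shifting all root scores.

For $p\in[\ell]$ and a $k$-element set $Z\subseteq[K]$, the image $A_{p,Z}$ has hypotheses $u_c$ for $c\in Z$ and *rivals* $v_1,\dots,v_k$. Each rival overlaps every hypothesis, and the $u_c$ do not overlap one another. All partial scores equal $2K$, except that
$$S_{3p-2}(u_c)=-2c,\qquad S_{3p-1}(u_c)=2c,\qquad S_{3p}(v_i)=-1,\qquad S_n(v_i)=-4K.$$
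The true detections are the $u_c$.

A *type* is a triple $\tau=(p,Z,i)$ with $i\in[k]$. The image $B_\tau$ differs from $A_{p,Z}$ only in that $S_n(v_i)=4K$. Its only true detection is $v_i$.

Fix a secret $c^*\in[K]^\ell$, and call $(p,Z,i)$ *planted* if $c^*_p\in Z$. A fraction $\rho$ of the types are planted. Let $\beta=32\epsilon/\rho$, and note that $\beta\le\gamma$. The distribution $\mathcal D_{c^*}$ produces

- with probability $1-\beta$, a uniformly random $A_{p,Z}$;
- with probability $\beta$, the image $B_\tau$ for a uniformly random unplanted $\tau$.

**Lemma 9.** *In the unranked problem, an error-free pair exists and $w^*\le1-(1-\beta)\rho/4$. If $k=1$, the same holds in the ranked problem.*

*Proof.* Use no thresholds. Set $h_{3p-2}=2c^*_p$ and $h_{3p-1}=-2c^*_p$ for each $p$, and set all other entries to zero. Every score of $2K$ then has nonnegative priority. In the images with index $p$ we get
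$$b_n(u_c)=-2|c-c^*_p|>T,\qquad b_j(v_i)=-1\quad\text{for }3p\le j<n.$$

On $A_{p,Z}$ every rival has $b_n<T$, so exactly the $u_c$ are reported. On an unplanted $B_{p,Z,i}$ the rival $v_i$ has $b_n=-1$ and all other hypotheses have $b_n\le-2$, so only $v_i$ is reported. Thus the pair is error-free. When $k=1$ there is a single detection, so its order is also right.

If $c^*_p\in Z$, then $b_n(u_{c^*_p})=0$. By Lemma 2, each rival in $A_{p,Z}$ then receives at most $3p\le n/2$ evaluations. The work on such an image is at most $3/4$. ∎

Given a detector, let $f(p,Z,i)$ be the probability that it skips the last part of $v_i$ on $A_{p,Z}$. Expectations of $f$ are over a uniformly random type.

**Lemma 10.** *In the cases covered by Lemma 9, a detector that satisfies (1.1) has*
$$E f\ge\rho/8\qquad\text{and}\qquad E\big[f\cdot\mathbf 1\{\text{unplanted}\}\big]\le\rho/32.$$

*Proof.* A run that is exact on $A_{p,Z}$ completes every $u_c$. The fraction of work it saves is then at most the fraction of rivals that it leaves incomplete. So $1-\mathrm{work}\le\beta+\epsilon+Ef$. By Lemma 9,
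$$Ef\ge(1-\beta)\rho/4-\gamma-\beta-\epsilon\ge\rho/4-4\gamma\ge\rho/8.$$

A run that skips the last part of $v_i$ on $A_{p,Z}$ proceeds identically on $B_{p,Z,i}$, where it fails to report $v_i$. So $\epsilon\ge\beta\,E[f\cdot\mathbf 1\{\text{unplanted}\}]$, which is the second claim. ∎

## 4.2 Finding the Secret

**Lemma 11.** *In the cases covered by Lemma 9, if $K\ge4$ then any learner needs*
$$m\ge\frac{\ell}{49152\,\epsilon}\,\ln\frac{K-1}{3072}.$$

*Proof.* Draw $c^*$ uniformly. Let $U_p$ be the set of $c\in[K]$ that belong to the set $Z$ of no sampled image $B_{p,Z,i}$. All secrets consistent with the sample give it the same likelihood. So, given the sample and the learner's output, $c^*_p$ is uniform on $U_p$.

*Success forces $U_p$ to be small.* Let $r_p=E[f\mid p]$ and $r=Ef$. Define
$$x_{p,c}=\mathrm{Cov}\big(f,\mathbf 1\{c\in Z\}\mid p\big).$$
For any $y\in\mathbb R^K$ with mean $\bar y$, sampling without replacement gives
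$$\mathrm{Var}\Big(\sum_{c\in Z}y_c\Big)=\frac{k(K-k)}{K(K-1)}\sum_c(y_c-\bar y)^2\le\rho\|y\|^2.$$
Take $y_c=x_{p,c}$. Since $\mathrm{Var}(f\mid p)\le r_p$, Cauchy–Schwarz gives
$$\|y\|^2=\mathrm{Cov}\Big(f,\sum_{c\in Z}y_c\,\Big|\,p\Big)\le\sqrt{r_p\rho}\,\|y\|.$$
That is, $\sum_cx_{p,c}^2\le\rho r_p$. Now let
$$\Phi=\frac1\ell\sum_p\frac{x_{p,c^*_p}^2}{r_p},$$
where terms with $r_p=0$ count as zero. Average $c^*_p$ over $U_p$, and note that the sizes $|U_p|$ are identically distributed. Taking expectations over the secret, the sample and the learner, we obtain
$$E\Phi\le\rho\,E\big[1/|U_1|\big].$$

When the learner succeeds, Lemma 10 gives
$$\frac1\ell\sum_px_{p,c^*_p}=E\big[f\cdot\mathbf 1\{\text{planted}\}\big]-\rho r\ge r-\frac\rho{32}-\frac r2\ge\frac r4.$$
By Cauchy–Schwarz, the square of the left side is at most $r\Phi$. Hence $\Phi\ge r/16\ge\rho/128$. The learner succeeds with probability at least $1/2$, so
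$$E\big[1/|U_1|\big]\ge1/256.\tag{4.1}$$

*A small sample leaves $U_1$ large.* Let $s$ be the number of sampled images of the form $B_{1,Z,i}$. Given $s$ and the secret, $X=|U_1|-1$ is a sum of $K-1$ indicators with pairwise nonpositive covariances. Its variance is therefore at most its mean, which is
$$\mu_s=(K-1)\Big(1-\frac k{K-1}\Big)^s\ge(K-1)e^{-3\rho s}.$$
Here we used $k/(K-1)\le4\rho/3\le2/3$. By Chebyshev's inequality,
$$E\big[1/|U_1|\,\big|\,s\big]\le P(X<\mu_s/2\mid s)+2/\mu_s\le6/\mu_s.$$

Let $s_0=512\,m\beta/\ell$. By Markov's inequality, $P(s>s_0)\le1/512$. Together with (4.1), this gives
$$\frac1{512}\le\frac{6e^{3\rho s_0}}{K-1}.$$
Since $3\rho s_0=49152\,m\epsilon/\ell$, the lemma follows. ∎

*Proof of the lower bounds in Theorem 1.* Take $\ell=\lfloor n/6\rfloor$. For (a), let $k=1$ and $K=\lfloor1/(32\gamma)\rfloor$. For (b), let $k=\lfloor N/2\rfloor$ and $K=2k$, and recall that $N\ge1/\gamma_0^2$. If $\gamma_0$ is small enough, Lemma 11 gives $\Omega(\frac n\epsilon\ln\frac1\gamma)$ and $\Omega(\frac n\epsilon\ln N)$, respectively.

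For the dependence on $\delta$, take $\ell=k=1$ and $K=2$, so that $\beta=64\epsilon$. There are two types. By Lemma 10, success requires $f\ge3/32$ on the planted type and $f\le1/32$ on the other. So no detector succeeds for both secrets.

With probability $(1-\beta)^m$ the sample contains no image $B_\tau$, and it is then independent of the secret. Hence $\delta\ge\frac12(1-64\epsilon)^m$. For $\delta\le1/4$ this gives $m=\Omega(\frac1\epsilon\ln\frac1\delta)$ in both problems. The larger of the two bounds is at least half their sum. ∎

The overlap relation used for (b) describes large windows that each cover many disjoint small ones. It fits overlap measured relative to the smaller window. It does not fit a fixed threshold on intersection over union, and we make no claim that (b) is tight for that rule.

# Chapter 5: The Hardness of Finding a Fast Heuristic

The learner of Section 3.3 searches through a family of patterns that may be exponentially large. We now show that, unless NP = RP, no efficient choice of parameters achieves even a weak form of its guarantee.

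A *vertex cover* of a hypergraph is a set of vertices that meets every edge. Dinur, Guruswami, Khot and Regev [8] proved that, for every $\eta>0$, it is NP-hard to distinguish the following cases: some cover contains at most an $\eta$ fraction of the vertices, or every cover contains at least a $1-\eta$ fraction. This is their gap theorem for a large constant edge size, with weights removed by duplicating vertices.

**Theorem 12** (Hardness). *Fix $0<\eta<\frac12$. Given a list of images, taken with the uniform distribution, it is NP-hard to distinguish $w^*\le\eta$ from $w^*\ge1-\eta$. This holds even if all partial scores lie in $\{-2,\dots,2\}$ and all hypotheses in an image overlap, so that the ranked and unranked problems coincide.*

*Proof.* Start from a hypergraph with gap parameter $\eta/2$, vertices $2,\dots,n-1$ and a nonempty edge set $\mathcal E$. We may assume that $n$ is large. Let $T=-1$. We build two kinds of images, and in each the true detection is $u$.

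- **Vertex image $X_j$.** The hypothesis $u$ wins ties. It has $S_i(u)=0$ for $i\in\{1,j,n\}$ and $S_i(u)=1$ otherwise. There are $n$ rivals $v$, each with $S_1(v)=0$, $S_n(v)=-2$, and $S_i(v)=2$ otherwise.
- **Edge image $Y_e$.** Here $S_1(u)=0$ and $S_i(u)=1$ for $i>1$. There is one rival $v$, which wins ties. It has $S_i(v)=0$ for $i\in e\cup\{n\}$ and $S_i(v)=2$ otherwise.

List each $Y_e$ once and each $X_j$ exactly $|\mathcal E|$ times. Edge images then have total probability $1/(n-1)$.

Suppose there is a small cover. Use no thresholds, and set $h_j=-1$ on the cover and $h_j=0$ elsewhere. In $Y_e$ we have $b_n(u)=0>-1=b_n(v)$. In $X_j$ we have $b_n(u)=h_j\ge T>-2=b_n(v)$. So the pair is error-free.

If $j$ is outside the cover, then $b_n(u)=0=b_1(v)$ in $X_j$, and the rivals receive only their roots. The work on that image is at most $2/n$. Therefore
$$w^*\le\frac\eta2+\frac2n+\frac1{n-1}\le\eta.$$

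Conversely, let $(t,h)$ be any error-free pair. The vertex images force $t_i\le0$ for all $i$, so no nonnegative score fails a threshold. Call a vertex $j$ *slow* if $\min(h_j,h_n)<h_1$.

If $j$ is slow, then in $X_j$ we have $b_n(u)<h_1=p_1(v)$. We also have $b_n(u)\le1+h_i<p_i(v)$ for $1<i<n$. So $b_{n-1}(v)>b_n(u)\ge T$, and every part in $X_j$ is evaluated.

Exactness on $Y_e$ requires $b_n(v)<b_n(u)$. An index $i$ that attains $b_n(v)$ must then have $S_i(v)<S_i(u)$, so $i\in e\cup\{n\}$. For this index,
$$h_i=b_n(v)<b_n(u)\le h_1.$$
Hence $e$ contains a slow vertex, and the slow vertices form a cover. If all covers are large, the work is at least $(1-\frac\eta2)(1-\frac1{n-1})\ge1-\eta$. ∎

**Corollary 13.** *Fix $\gamma<1$ and $\delta=\frac14$. Unless NP = RP, no learner that outputs a pair $(t,h)$ achieves (1.1) in time polynomial in $n$, $1/\epsilon$ and the image size.*

*Proof.* Choose $\eta<(1-\gamma)/2$. Run the learner on the list from Theorem 12, with $\epsilon$ below the reciprocal of its length. Accept if the output is exact on every image and has work below $1-\eta$. This happens with probability at least $3/4$ when $w^*\le\eta$, and never when $w^*\ge1-\eta$. ∎

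# Chapter 6: Conclusions

We have measured the distance between probably approximately admissible heuristics and the best constant heuristics, for a fixed part order. In work, the distance can be a factor of order $n$. For small $\gamma$ and $\epsilon\le\gamma^2$, closing it to within $\gamma$ takes $\Theta((n\ln\frac1\gamma+\ln\frac1\delta)/\epsilon)$ images when the output is ranked, and no other way of interleaving the evaluations needs fewer. Closing it by an efficient choice of parameters is impossible in the worst case unless NP = RP.

Girshick used the score order of the output to move NMS inside the search. That order also makes the exact heuristics a convex set, which is why image size drops out of the sample bound.

Several questions remain. Our measure of work does not account for filter responses shared between neighboring root locations. We have not determined the sample size for $\epsilon>\gamma^2$, or for unranked output under intersection over union. Our constructions are worst-case, and the gain available on real images would have to be measured by experiment.
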